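# Generalization at the Root-n Rate for Differentially Private Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax models are trained on sensitive samples but are judged on the population. For convex-concave losses, the private population rate is known to equal the private empirical rate plus $1/\sqrt n$. Without convexity, a polynomial gap has remained, even for minimization. With $n$ samples in dimension $p$ and $\nu=\sqrt p/(n\epsilon)$, the best known general stationarity rates are $\nu^{2/3}$ for the empirical risk and $n^{-1/3}+\nu^{1/2}$ for the population risk. We close this gap by proving the population rate $\tilde O(n^{-1/2}+\nu^{2/3})$ for smooth nonconvex-strongly-concave minimax problems, and hence for smooth nonconvex minimization.

The rate follows from a general theorem. An efficient $(\epsilon,\delta)$-differentially private mechanism answers any adaptive sequence of bounded gradient queries with the *population* gradient, plus the usual Gaussian noise, plus an error of root mean square $\tilde O(1/\sqrt n)$. This last bound does not depend on the dimension, the number of queries or $\epsilon$. The total error is optimal up to logarithmic factors.

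## 1. Introduction

Adversarial training, robust optimization, AUC maximization and policy evaluation all minimize an expected loss over one group of parameters while maximizing it over another. They are usually solved by variants of gradient descent ascent (GDA), and the loss is seldom convex in the minimizing parameters.

When the samples describe individuals, the standard protection is differential privacy (DP) (Dwork et al. 2006), obtained by adding noise to each gradient. Kang et al. (2022) asked how well the resulting method, DP-GDA, generalizes. They gave bounds for strongly-convex-strongly-concave losses, and left weaker assumptions and sharper rates for future work. The convex-concave case has since been settled (Bassily, Guzmán, and Menart 2023). These analyses use convexity to show that the iterates barely move when one sample changes.

Without convexity there are three standard routes to generalization, and each loses a polynomial factor. Uniform convergence costs $\sqrt{p/n}$. Using each sample once forces small batches, which need more privacy noise. Finally, privacy itself limits overfitting, but only to order $\epsilon$, which says little when $\epsilon$ is a constant.

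In this paper we allow the sample to be overfitted, and we correct it during training. The contributions are the following.

1. We give a private mechanism that simulates noisy gradient queries to the population risk, with an additional root mean square error of $\tilde O(1/\sqrt n)$ (Theorems 1 and 2). It assumes only that gradients are bounded.
2. For smooth nonconvex-strongly-concave problems, and for smooth nonconvex minimization, we improve the population rate from $n^{-1/3}+\nu^{1/2}$ to $n^{-1/2}+\nu^{2/3}$. This is the best known general empirical rate plus the unavoidable sampling error.
3. Without any smoothness bound, we obtain $n^{-1/4}+\nu^{1/3}$ for weakly-convex-concave problems and $n^{-1/2}+\nu^{1/2}$ for weakly convex minimization.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the mechanism and its privacy guarantee. Section 5 analyzes generalization, Section 6 compares the bounds with earlier ones, and Section 7 concludes. The proofs are in the Appendix.

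## 2. Related Work

For convex-concave losses, private population guarantees were studied by Boob and Guzmán (2023) and Kang et al. (2022), among others. Bassily, Guzmán, and Menart (2023; 2024) obtained the nearly optimal rate $n^{-1/2}+\nu$ for the strong primal-dual risk. Without privacy, minimax generalization has been analyzed through stability (Lei et al. 2021) and uniform convergence (Zhang et al. 2022).

For smooth nonconvex minimization, the private empirical rate $\nu^{2/3}$ is due to Arora et al. (2023) and Tran and Cutkosky (2022). Arora et al. also proved the population rate $n^{-1/3}+\nu^{1/2}$, using a tree of gradient differences that we borrow. Lowy, Ullman, and Wright (2024) improved both bounds in low dimension with a warm start. For nonconvex-strongly-concave problems, Zhang et al. (2025) obtained the empirical rate $\nu^{2/3}$. Xu et al. (2026) obtained this rate and the population rate $n^{-1/3}+\nu^{1/2}$, with second-order guarantees.

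The link between privacy and adaptively chosen queries goes back to Dwork et al. (2015a) and Bassily et al. (2016). We use three ideas from that literature:

- studying the law of each sample given a private transcript (Rogers et al. 2016; Jung et al. 2020);
- learning a reweighting online (Hardt and Rothblum 2010);
- checking one sample against another (Dwork et al. 2015b).

We combine them in a chain of samples with geometrically decreasing privacy budgets, each of which corrects the one before it.

## 3. Preliminaries

Norms are Euclidean and all maps are assumed measurable. Throughout, $0<\epsilon\le1$, $0<\delta<1$ and
$$\nu=\frac{\sqrt p}{n\epsilon}.$$
The notation $\tilde O$ hides absolute constants and powers of $\log(n/\delta)$ only.

### 3.1. Differential Privacy

The dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal P$ on $\mathcal Z$. Two datasets are adjacent if they differ in one entry.

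**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$.

**Lemma 1** (Bun and Steinke 2016). Suppose an algorithm releases $f_t(S)+\mathcal N(0,\sigma^2I)$ for $t=1,\dots,T$. Each $f_t$ may depend on earlier releases, and satisfies $\|f_t(S)-f_t(S')\|\le c$ for adjacent datasets. Put $\gamma=c\sqrt T/\sigma$. Then for every $\delta'\in(0,1)$ the algorithm is $\big(\gamma^2/2+\gamma\sqrt{2\log(1/\delta')},\,\delta'\big)$-DP.

### 3.2. Minimax Paradigm

Write $u=(w,v)\in\mathcal W\times\mathcal V\subseteq\mathbb R^p$, and let $\ell(u;z)$ be continuously differentiable in $u$. The problem is
$$\min_{w\in\mathcal W}\max_{v\in\mathcal V}L(w,v),\qquad L(u)=\mathbb E_{z\sim\mathcal P}\,\ell(u;z).$$
Minimization is the case in which $\mathcal V$ is a single point.

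**Definition 2.** We use three measures, all defined on the population.

(a) **Primal stationarity** is $\|\nabla R(w)\|$, where $R(w)=\max_vL(w,v)$ is the primal risk.

(b) **Moreau stationarity** is $\|\nabla R_\lambda(w)\|$, where
$$R_\lambda(w)=\min_{w'\in\mathcal W}\big\{R(w')+\lambda\|w'-w\|^2\big\}.$$
Under Assumption 3 below with $\lambda>0$, the minimizer $w^+$ is unique and $\nabla R_\lambda(w)=2\lambda(w-w^+)$.

(c) The **strong primal-dual risk** is $\triangle^s(w,v)=\max_{v'}L(w,v')-\min_{w'}L(w',v)$.

**Assumption 1.** $\|\nabla\ell(u;z)\|\le G$ for all $u$ and $z$.

**Assumption 2** (smooth, nonconvex-strongly-concave). $\mathcal W$ is a Euclidean space and $\mathcal V$ is compact and convex. Each $\nabla\ell(\cdot;z)$ is $\beta$-Lipschitz. Each $L(w,\cdot)$ is $\rho$-strongly concave, with $\kappa=\beta/\rho\ge1$. The initial point $u_0=(w_0,v_0)$ satisfies
$$\big(R(w_0)-\inf R\big)+\big(R(w_0)-L(u_0)\big)\le\Delta.$$

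For minimization, one takes $\kappa=1$ and the second bracket vanishes.

**Assumption 3** (weakly-convex-concave). $\mathcal W\times\mathcal V$ is compact and convex, with diameter at most $D$. Each $L(\cdot,v)+\frac\lambda2\|\cdot\|^2$ is convex and each $L(w,\cdot)$ is concave.

### 3.3. Adaptive Queries

An *analyst* submits queries $q_1,\dots,q_T:\mathcal Z\to\mathbb R^p$ with $\|q_t(z)\|\le1$, and receives answers $a_1,\dots,a_T$. Each query may depend on earlier answers and on randomness independent of $S$. The target of query $t$ is
$$\mu_t=\int q_t(z)\,d\mathcal P(z).$$
For example, a gradient method submits $q_t=\nabla\ell(u_t;\cdot)/G$, whose target is $\nabla L(u_t)/G$. For a random sequence $x=(x_t)_{t\le T}$ we use the norm
$$\|x\|_{\rm rms}=\Big(\mathbb E\,\frac1T\sum_{t}\|x_t\|^2\Big)^{1/2}.$$

## 4. Differentially Private Reweighted Gradients

Let $n\ge3$, and set
$$J=\lceil\tfrac12\log_2n\rceil,\qquad m=\Big\lfloor\frac n{J+1}\Big\rfloor,\qquad\Lambda=\log(n/\delta).$$
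For $j=0,\dots,J$ define
$$\epsilon_j=2^{-j}\epsilon,\qquad I_j=[e^{-\epsilon_j},e^{\epsilon_j}],\qquad\sigma_j=\frac{12\sqrt{T\Lambda}}{m\epsilon_j},\qquad\eta_j=\frac{\epsilon_j}{\sigma_j\sqrt T}.$$

> **Algorithm 1: Private reweighted answers** (for $T\ge m$)
>
> Take disjoint blocks $S^0,\dots,S^J$ of $S$, each of size $m$. Set $\omega^j_1(z)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Receive the query $q_t$.
> 2. For $j=0,\dots,J$, draw $\xi^j_t\sim\mathcal N(0,\sigma_j^2I_p)$ and compute
> $$x^j_t=\frac1m\sum_{z\in S^j}\omega_t^j(z)\,q_t(z),\qquad a_t^j=x_t^j+\xi_t^j.$$
> 3. For $j<J$ and $z\in S^j$, update
> $$\omega^j_{t+1}(z)={\rm Proj}_{I_j}\Big(\omega^j_t(z)-\eta_j\big\langle q_t(z),\,a_t^j-a_t^{j+1}\big\rangle\Big).$$
> The weights in block $J$ remain equal to $1$.
> 4. Return $a_t=a_t^0$.

If $T<m$, put $r=\lceil m/T\rceil$ and run the algorithm with horizon $rT$. Submit each query $r$ times and return the average of its $r$ answers. We regard this as part of Algorithm 1.

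**Theorem 1.** For every analyst, the transcript of all queries and all vectors $a^j_t$ is $(\epsilon_k,\delta/n)$-DP with respect to a change in block $S^k$, for each $k$. In particular, Algorithm 1 is $(\epsilon,\delta)$-DP.

**Remark 1.** Block $0$ has the least noise and can be overfitted the most. Block $J$ is very noisy but can hardly be overfitted. Step 3 fits each block to the answers of the next one. The update sees the noise only through an inner product with a vector of norm at most one, so the dimension does not enter. Each query is evaluated at most once on each sample, as in full-batch DP-GDA.

## 5. Generalization Performance

### 5.1. Stability Analysis

We use privacy as the notion of stability. After a private computation, empirical means can be biased by order $\epsilon$. The next lemma shows that one small reweighting of the sample removes this bias.

**Lemma 2.** Let $z_1,\dots,z_m$ be i.i.d. from $\mathcal P$, and let $Y$ be the output of an $(\epsilon,\delta)$-DP algorithm on them. There are weights $\omega_i^*\in[e^{-\epsilon},e^\epsilon]$, each a function of $(z_1,\dots,z_i,Y)$, with the following property. For every map $\phi$ into the unit ball of a Euclidean space,
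$$\bigg(\mathbb E\,\Big\|\frac1m\sum_{i=1}^m\omega_i^*\phi(Y,z_i)-\int\phi(Y,z)\,d\mathcal P(z)\Big\|^2\bigg)^{1/2}\le\frac3{\sqrt m}+\sqrt{8\delta}.$$

These weights depend on $\mathcal P$ and on the entire transcript, so the mechanism cannot compute them. An online learner can nevertheless compete with them, and this gives the main theorem.

**Theorem 2.** For every $\mathcal P$, every $T\ge1$ and every analyst, the answers of Algorithm 1 can be written as
$$a_t=\mu_t+\xi_t+b_t.$$
Here $\xi_t\sim\mathcal N(0,\sigma_0^2I_p)$ is independent of the data and of the interaction up to and including the choice of $q_t$. Moreover $\|a_t-\xi_t\|\le3$, and
$$\|b\|_{\rm rms}\le\frac{27(J+1)\Lambda^{1/4}}{\sqrt m}=\tilde O\Big(\frac1{\sqrt n}\Big).$$
Since $\sigma_0\sqrt p=\tilde O(\nu\sqrt T)$, it follows that
$$\|a-\mu\|_{\rm rms}=\tilde O\Big(\frac1{\sqrt n}+\frac{\sqrt{pT}}{n\epsilon}\Big).\tag{1}$$

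**Remark 2.** Block $j$ learns weights in an interval of length $O(\epsilon_j)$ from answers with noise $O(\sigma_j)$. Its average regret is of order $\epsilon_j\sigma_j/\sqrt T=12\sqrt\Lambda/m$. Both $\epsilon_j$ and $T$ cancel, so each of the $O(\log n)$ links in the chain adds an error of only $\tilde O(1/\sqrt n)$.

**Remark 3.** Whenever (1) is nontrivial and $\delta$ is a sufficiently small inverse polynomial, (1) is optimal up to logarithmic factors, even for queries fixed in advance. Take $z\in\{\pm1\}^{pT}$, and let $q_t(z)$ be the $t$-th group of $p$ coordinates divided by $\sqrt p$. The left side of (1) is then the per-coordinate error in estimating $pT$ means. The first term is the sampling error, and the second is the fingerprinting lower bound (Bun, Ullman, and Vadhan 2014; Kamath et al. 2019).

### 5.2. Utility Bounds via Stability

For smooth losses, we combine Algorithm 1 with a tree of gradient differences and normalized GDA steps. Set
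$$H=\lceil\tfrac12\log_2n\rceil,\qquad K=\Big\lceil\Big(\frac{\beta\Delta}{G^2\nu}\Big)^{2/3}\Big\rceil,\qquad s=\frac{G}{\beta\,2^{H+1}},\qquad G_l=2^{l-H}G,$$
and write $[t]_l=2^l\lfloor t/2^l\rfloor$.

> **Algorithm 2: Reweighted DP-GDA**
>
> Take $H+1$ disjoint parts of $S$, each of size $\lfloor n/(H+1)\rfloor$. On part $l\in\{0,\dots,H\}$, start a copy of Algorithm 1 for $K2^{H-l}$ queries.
>
> For $t=0,\dots,K2^H-1$:
>
> 1. If $2^H$ divides $t$, submit $\nabla\ell(u_t;\cdot)/G$ to copy $H$.
> 2. For each $l<H$ such that $2^l$ divides $t$, submit $\big(\nabla\ell(u_t;\cdot)-\nabla\ell(u_{[t]_{l+1}};\cdot)\big)/G_l$ to copy $l$.
> 3. Let $g_t=(g^w_t,g^v_t)=\sum_{l=0}^HG_l\cdot(\text{latest answer of copy }l)$.
> 4. Let $w_{t+1}$ minimize $\langle g_t^w,w\rangle$ subject to $\|w-w_t\|\le s/(3\kappa)$.
> 5. Let $v_{t+1}$ maximize $\langle g_t^v,v\rangle$ subject to $v\in\mathcal V$ and $\|v-v_t\|\le s$.
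>
> Return $\hat w=w_t$ for a uniformly random $t\in\{0,\dots,K2^H-1\}$.

**Lemma 3.** Let $n\ge16$. Under Assumptions 1 and 2, Algorithm 2 is $(\epsilon,\delta)$-DP and
$$\big\|\big(g_t-\nabla L(u_t)\big)_t\big\|_{\rm rms}=\tilde O\big(G/\sqrt n+G\nu\sqrt K\big).$$

**Theorem 3.** Let $n\ge16$ and $\nu\le1$, and let Assumption 1 hold. In each of the following cases, an $(\epsilon,\delta)$-DP algorithm attains the stated bound.

(a) Under Assumption 2, Algorithm 2 gives
$$\mathbb E\|\nabla R(\hat w)\|=\tilde O\Big(\kappa\Big[\frac G{\sqrt n}+(G\beta\Delta)^{1/3}\nu^{2/3}+G\nu\Big]\Big).$$

(b) Under Assumption 3 with $\lambda>0$,
$$\mathbb E\|\nabla R_\lambda(\hat w)\|=\tilde O\Big(\sqrt{\lambda GD}\,\big(n^{-1/4}+\nu^{1/3}\big)\Big).$$

(c) Under Assumption 3 with $\lambda>0$ and $\mathcal V$ a single point,
$$\mathbb E\|\nabla R_\lambda(\hat w)\|=\tilde O\Big(\frac G{\sqrt n}+(\lambda G^3D)^{1/4}\nu^{1/2}\Big).$$

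(d) Under Assumption 3 with $\lambda=0$,
$$\mathbb E\,\triangle^s(\hat w,\hat v)=\tilde O\big(GD\,(n^{-1/2}+\nu)\big).$$

Parts (b) to (d) run projected gradient steps on the answers of Algorithm 1, as specified in Appendix A.5. Part (d) recovers the known optimal rate.

**Corollary 1.** Fix $G,\beta,\Delta$ and $\kappa$. For smooth nonconvex minimization and smooth nonconvex-strongly-concave minimax problems, population stationarity
$$\tilde O\bigg(\frac1{\sqrt n}+\Big(\frac{\sqrt p}{n\epsilon}\Big)^{2/3}\bigg)$$
is attainable under $(\epsilon,\delta)$-DP.

**Remark 4.** The lower bound $\Omega(n^{-1/2})$ already holds for convex minimization (see Arora et al. 2023). Corollary 1 is therefore optimal, up to logarithmic factors, whenever $p\le\epsilon^2\sqrt n$. The term $n^{-1/4}$ in part (b) is also necessary, even without privacy (Appendix A.6).

## 6. Comparisons with Related Work

Table 1 lists population rates, omitting logarithmic factors and regularity constants.

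| Setting | Measure | Earlier DP bound | This paper |
|---|---|---|---|
| Smooth nonconvex minimization | Primal stationarity | $n^{-1/3}+\nu^{1/2}$ (Arora et al. 2023) | $n^{-1/2}+\nu^{2/3}$ |
| Smooth nonconvex-strongly-concave | Primal stationarity | $n^{-1/3}+\nu^{1/2}$ (Xu et al. 2026) | $n^{-1/2}+\nu^{2/3}$ |
| Weakly convex minimization | Moreau stationarity | $n^{-1/4}+\nu^{1/3}$ (Bassily et al. 2021) | $n^{-1/2}+\nu^{1/2}$ |
| Weakly-convex-concave | Moreau stationarity | none known to us | $n^{-1/4}+\nu^{1/3}$ |
| Convex-concave | Strong primal-dual risk | $n^{-1/2}+\nu$ (Bassily et al. 2023) | $n^{-1/2}+\nu$ |

*Table 1: Population guarantees, with $\nu=\sqrt p/(n\epsilon)$.*

### 6.1. Non-DP Settings

With $\epsilon=1$, Corollary 1 gives $\tilde O(n^{-1/2}+p^{1/3}n^{-2/3})$. The standard non-private bounds are $\sqrt{p/n}$ from uniform convergence (Zhang et al. 2022) and $n^{-1/3}$ from variance reduction (Fang et al. 2018; Luo et al. 2020). Our bound is polynomially smaller than both for $p=n^c$ with $0<c<1$.

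For $p=1$, Theorem 2 concerns adaptive statistical queries. Transfer theorems give error $\tilde O(T^{1/4}/\sqrt n)$ for every query (Bassily et al. 2016). We obtain the smaller error $\tilde O(1/\sqrt n+\sqrt T/n)$, but in root mean square over the queries. The lower bounds of Nissim et al. (2018) and Lyu and Talwar (2025) require the unweighted sample to remain representative, which Algorithm 1 does not ensure.

### 6.2. DP-Minimax Settings

In the first three rows of Table 1, both terms improve. Corollary 1 also improves the bound $\sqrt{p/n}+\nu^{2/3}$ that follows from private empirical optimization and uniform convergence.

Some earlier results have features that ours lack. The population algorithm of Arora et al. (2023) makes one pass over the data, whereas ours makes polynomially many. Xu et al. (2026) obtain second-order stationarity under additional smoothness. Kang et al. (2022) state high-probability bounds, whereas ours hold in expectation.

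## 7. Conclusion

We have shown that private gradient methods can be run on the population risk, with an additional root mean square gradient error of $\tilde O(1/\sqrt n)$ and no convexity assumption. This removes the polynomial gap between the general empirical and population rates for smooth nonconvex minimization and nonconvex-strongly-concave minimax problems. We do not settle whether the exponent $2/3$ of the privacy term is optimal in high dimension. It would also be useful to attain the same population rate with nearly linearly many gradient evaluations.

## A. Details of Proofs

We use the regret inequality for projected gradient steps (Zinkevich 2003). If $C$ is closed and convex and $y_{t+1}={\rm Proj}_C(y_t-\eta h_t)$, then for every sequence $(h_t)$ and every $y\in C$,
$$\sum_t\langle h_t,y_t-y\rangle\le\frac{\|y_1-y\|^2}{2\eta}+\frac\eta2\sum_t\|h_t\|^2.\tag{2}$$
It follows by expanding $\|y_{t+1}-y\|^2\le\|y_t-\eta h_t-y\|^2$ and summing. The inequality is deterministic, so $y$ may depend on the whole sequence.

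### A.1. Proof of Theorem 1

It suffices to treat $T\ge m$, because repeating queries and averaging answers can be regarded as actions of the analyst.

Fix the analyst's randomness and all vectors $a^j_\tau$ with $\tau<t$. These determine $q_1,\dots,q_t$. Through Step 3, they also determine $\omega^j_t$ as a function on all of $\mathcal Z$, with values in $(0,e]$. Replacing one point of $S^k$ therefore changes only one summand of $x_t^k$. It moves $x^k_t$ by at most $2e/m\le6/m$, and leaves $x^j_t$ unchanged for $j\ne k$.

With the other blocks fixed, their releases are randomized post-processing of earlier releases. Lemma 1 thus applies with
$$\gamma=\frac{6\sqrt T}{m\sigma_k}=\frac{\epsilon_k}{2\sqrt\Lambda},\qquad\delta'=\frac\delta n.$$
Since $\Lambda\ge1$ and $\gamma\le1/2$, we have $\gamma^2/2+\gamma\sqrt{2\Lambda}\le2\gamma\sqrt\Lambda=\epsilon_k$. ∎

### A.2. Proof of Lemma 2

**The weights.** Fix $i$ and let $z_i'\sim\mathcal P$ be independent of everything else. Let $P_i$ be the law of $(z_{<i},z_i,Y)$, and let $Q_i$ be the law of $(z_{<i},z_i',Y)$.

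Exchanging $z_i$ and $z_i'$ shows that $Q_i$ is also the law of $(z_{<i},z_i,Y')$, where $Y'$ is the output when $z_i$ is replaced by $z_i'$. Apply Definition 1 conditionally on all the data. For every event $E$ this gives
$$P_i(E)\le e^\epsilon Q_i(E)+\delta,\qquad Q_i(E)\le e^\epsilon P_i(E)+\delta.$$

Let $f$ and $g$ be the densities of $P_i$ and $Q_i$ with respect to $P_i+Q_i$. Define $\omega_i^*$ by clipping $g/f$ to $[e^{-\epsilon},e^\epsilon]$, with value $e^\epsilon$ where $f=0$. Then
$$\int|\omega_i^*f-g|=\int(g-e^\epsilon f)_++e^{-\epsilon}\int(f-e^\epsilon g)_+\le2\delta.\tag{3}$$

**Conditional means.** Put $\mathcal F_i=\sigma(Y,z_1,\dots,z_i)$, with $\mathcal F_0=\sigma(Y)$. Define
$$U_i=\omega_i^*\phi(Y,z_i),\qquad\bar\phi=\int\phi(Y,z)\,d\mathcal P(z),\qquad c_i=\mathbb E[U_i\mid\mathcal F_{i-1}]-\bar\phi.$$
Let $\theta=c_i/\|c_i\|$, with $\theta=0$ if $c_i=0$. This is a function of $(z_{<i},Y)$. The function
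$$\psi(z_{<i},z,y)=\langle\theta(z_{<i},y),\phi(y,z)\rangle$$
is bounded by one in absolute value, so (3) yields
$$\mathbb E\|c_i\|=\mathbb E\langle\theta,U_i-\bar\phi\rangle=\int\psi\,(\omega^*_if-g)\le2\delta.$$
Since $\|c_i\|\le e+1\le4$, we get $\mathbb E\|c_i\|^2\le8\delta$.

**Summation.** We have
$$\frac1m\sum_iU_i-\bar\phi=\frac1m\sum_i\big(U_i-\mathbb E[U_i\mid\mathcal F_{i-1}]\big)+\frac1m\sum_ic_i.$$
The first sum on the right consists of martingale differences for $(\mathcal F_i)$. They are orthogonal, and each has second moment at most $e^2\le9$, so their average has $L^2$ norm at most $3/\sqrt m$. The second average has $L^2$ norm at most $\sqrt{8\delta}$. ∎

### A.3. Proof of Theorem 2

First assume $T\ge m$. Set $\xi_t=\xi^0_t$ and $b_t=x^0_t-\mu_t$. The claims about $\xi_t$ and $\|a_t-\xi_t\|$ hold by construction. It remains to bound $B_0$, where
$$B_j=\|x^j-\mu\|_{\rm rms}.$$

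**Step 1: a comparator for each block.** Fix $j$, and call the points of $S^j$ simply $z_1,\dots,z_m$. The other blocks are independent of $S^j$, so we may treat them as internal randomness. By Theorem 1, the transcript $Y$ is then an $(\epsilon_j,\delta/n)$-DP function of $S^j$.

Apply Lemma 2 with
$$\phi(Y,z)=T^{-1/2}\big(q_1(z),\dots,q_T(z)\big)\in\mathbb R^{pT}.$$
Since $\delta/n\le1/m$, we obtain weights $\omega_i^*\in I_j$ such that $x_t^*=\frac1m\sum_i\omega_i^*q_t(z_i)$ satisfies
$$\|x^*-\mu\|_{\rm rms}\le6/\sqrt m.\tag{4}$$
Also $|\omega_i^*-1|\le2\epsilon_j$, because $\epsilon_j\le1$.

For $j=J$ the algorithm uses unit weights, so $\|x^J_t-x_t^*\|\le2\epsilon_J\le2/\sqrt m$. Hence
$$B_J\le8/\sqrt m.\tag{5}$$

**Step 2: regret.** Now let $j<J$, and write
$$d_t=x^j_t-x_t^{j+1},\qquad\zeta_t=\xi^j_t-\xi^{j+1}_t.$$
Condition on all the data, the analyst's randomness and the noise before time $t$. Then $q_t$, $x^j_t$ and $d_t$ are fixed, while $\zeta_t\sim\mathcal N(0,5\sigma_j^2I_p)$.

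Apply (2) to the weight of $z_i$, with $h_t=\langle q_t(z_i),d_t+\zeta_t\rangle$ and comparator $\omega^*_i$. Averaging over $i$ gives, for every outcome,
$$\sum_t\langle x^j_t-x^*_t,\,d_t+\zeta_t\rangle\le\frac{2\epsilon_j^2}{\eta_j}+\frac{\eta_j}{2m}\sum_{t,i}\langle q_t(z_i),d_t+\zeta_t\rangle^2.\tag{6}$$
Each square on the right has expectation at most $\mathbb E\|d_t\|^2+5\sigma_j^2$.

**Step 3: the noise on the left of (6).** We have $\mathbb E\langle x_t^j,\zeta_t\rangle=0$. The comparator depends on the noise and needs a separate bound.

Let $M_i=\sum_t\langle q_t(z_i),\zeta_t\rangle$. This is a sum of martingale differences, so $\mathbb EM_i=0$ and $\mathbb EM_i^2\le5T\sigma_j^2$. Therefore
$$\mathbb E\sum_t\langle x_t^*,\zeta_t\rangle=\frac1m\sum_i\mathbb E\big[(\omega_i^*-1)M_i\big]\le2\epsilon_j\sigma_j\sqrt{5T}.$$
Take expectations in (6) and substitute $\eta_j=\epsilon_j/(\sigma_j\sqrt T)$. Since $2+\frac52+2\sqrt5\le9$,
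$$\mathbb E\sum_t\langle x_t^j-x_t^*,d_t\rangle\le\frac{\eta_j}2\,\mathbb E\sum_t\|d_t\|^2+9\epsilon_j\sigma_j\sqrt T.\tag{7}$$

**Step 4: the recursion.** Because $T\ge m$, we have
$$\eta_j=\frac{m\epsilon_j^2}{12T\sqrt\Lambda}\le1.$$
We also have the identity
$$2\langle x_t^j-x_t^*,d_t\rangle=\|x_t^j-x_t^*\|^2+\|d_t\|^2-\|x^{j+1}_t-x_t^*\|^2.$$
Its term $\|d_t\|^2$ absorbs the first term on the right of (7). Using $\epsilon_j\sigma_j/\sqrt T=12\sqrt\Lambda/m$, we find
$$\|x^j-x^*\|_{\rm rms}^2\le\|x^{j+1}-x^*\|^2_{\rm rms}+\frac{216\sqrt\Lambda}m.$$
Take square roots and use (4) twice:
$$B_j\le B_{j+1}+\frac{12+15\Lambda^{1/4}}{\sqrt m}\le B_{j+1}+\frac{27\Lambda^{1/4}}{\sqrt m}.$$
Together with (5), this proves $B_0\le27(J+1)\Lambda^{1/4}/\sqrt m$.

**Step 5: the case $T<m$.** Apply the result to the run with horizon $rT$. Let $\xi_t$ and $b_t$ be the averages over the $r$ repetitions of query $t$. Each repetition has noise variance $r\sigma_0^2$ per coordinate, so the average has variance $\sigma_0^2$. All of this noise is drawn after $q_t$ is chosen. By convexity, averaging preserves the bounds on $\|a_t-\xi_t\|$ and $\|b\|_{\rm rms}$. ∎

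### A.4. Proof of Lemma 3

Every step of Algorithm 2 has length at most $2s$. If $l<H$ and $2^l$ divides $t$, then $t-[t]_{l+1}\in\{0,2^l\}$. The gradient difference submitted to copy $l$ therefore has norm at most $2\beta s\,2^l=G_l$ before scaling. Thus all queries have norm at most one.

For copy $l$, the optimizer and the other copies together form an analyst that sees part $l$ only through that copy's answers. Privacy follows from Theorem 1. The other parts are independent of part $l$, so Theorem 2 also applies to each copy.

The targets of the latest queries, multiplied by $G_l$, sum to
$$\nabla L(u_{[t]_H})+\sum_{l<H}\big(\nabla L(u_{[t]_l})-\nabla L(u_{[t]_{l+1}})\big)=\nabla L(u_t).$$
Each answer of copy $l$ is used in exactly $2^l$ iterations. Its root mean square error over iterations therefore equals its root mean square error over queries. By (1) and the triangle inequality, the total error is at most
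$$\sum_{l=0}^HG_l\cdot\tilde O\Big(\frac1{\sqrt n}+\nu\sqrt{K2^{H-l}}\Big)=\tilde O\Big(\frac G{\sqrt n}+G\nu\sqrt K\Big).\qquad∎$$

### A.5. Proof of Theorem 3

Privacy follows from Lemma 3 in part (a), and from Theorem 1 in the other parts.

**Part (a).** Let $v^*(w)$ maximize $L(w,\cdot)$. Under Assumption 2, $\nabla R(w)=\nabla_wL(w,v^*(w))$, and $\nabla R$ is $2\kappa\beta$-Lipschitz (Lin, Jin, and Jordan 2020, Lemma 4.3). Define
$$V(w,v)=2R(w)-L(w,v).$$
Then $V\ge\inf R$ and $V(u_0)-\inf R\le\Delta$.

Fix $t$. Write $s'=s/(3\kappa)$, $d=\|v_t-v^*(w_t)\|$ and $e_t=\|g_t-\nabla L(u_t)\|$. All gradients below are evaluated at $u_t$. By smoothness,
$$V(u_{t+1})-V(u_t)\le\langle2\nabla R-\nabla_wL,\,w_{t+1}-w_t\rangle-\langle\nabla_vL,\,v_{t+1}-v_t\rangle+\beta s^2,\tag{8}$$
since the second-order terms are at most $2\kappa\beta s'^2+\frac\beta2(s'^2+s^2)\le\beta s^2$.

The choice of $w_{t+1}$ gives
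$$\langle\nabla_wL,w_{t+1}-w_t\rangle\le-s'\|\nabla_wL\|+2s'e_t.$$
Moreover $\|\nabla R-\nabla_wL\|\le\beta d$, and $3s'\beta=\rho s$. Hence
$$\langle2\nabla R-\nabla_wL,\,w_{t+1}-w_t\rangle\le-s'\|\nabla R\|+\rho sd+2s'e_t.\tag{9}$$

Strong concavity and the optimality of $v^*(w_t)$ give $\langle\nabla_vL,v^*(w_t)-v_t\rangle\ge\rho d^2$. Compare $v_{t+1}$ with the feasible point at distance $\min\{d,s\}$ from $v_t$ in the direction of $v^*(w_t)$. This yields
$$\langle\nabla_vL,\,v_{t+1}-v_t\rangle\ge\rho d\min\{d,s\}-2se_t\ge\rho sd-\beta s^2-2se_t.\tag{10}$$

When (9) and (10) are inserted in (8), the terms $\rho sd$ cancel:
$$V(u_{t+1})-V(u_t)\le-s'\|\nabla R(w_t)\|+3se_t+2\beta s^2.$$
Sum over the $K2^H$ iterations. Since $sK2^H=KG/(2\beta)$ and $2\beta s\le G/\sqrt n$,
$$\mathbb E\|\nabla R(\hat w)\|\le3\kappa\Big(\frac{2\beta\Delta}{GK}+3\|e\|_{\rm rms}+\frac G{\sqrt n}\Big).$$
The choice of $K$ gives
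$$\frac{\beta\Delta}{GK}\le(G\beta\Delta)^{1/3}\nu^{2/3},\qquad G\nu\sqrt K\le(G\beta\Delta)^{1/3}\nu^{2/3}+G\nu.$$
Lemma 3 now proves part (a).

**Parts (b) and (d).** We use a proximal scheme, as in Rafique et al. (2022). It has $K$ phases, each of
$$N=\lceil n(3+2\lambda D/G)^2\rceil$$
steps, where $K$ is chosen below. One copy of Algorithm 1 answers all $T=KN$ queries.

Choose any $c_0\in\mathcal W$. Phase $k$ treats the convex-concave function
$$L_k(w,v)=L(w,v)+\lambda\|w-c_k\|^2.$$
It starts at a fixed feasible point $u^\circ$. At step $t$ it submits the query $(\nabla_w\ell,-\nabla_v\ell)(u_t;\cdot)/G$ and sets
$$h_t=Ga_t+\big(2\lambda(w_t-c_k),0\big),\qquad u_{t+1}={\rm Proj}_{\mathcal W\times\mathcal V}(u_t-\eta h_t).$$
Here $\eta=D/(M\sqrt N)$, with $M=3G+2\lambda D+G\sigma_0\sqrt p$. Theorem 2 gives $\mathbb E\|h_t\|^2\le M^2$.

Let $(c_{k+1},\bar v_{k+1})$ be the average of the $N$ query points of the phase, and let $\triangle_k$ be its strong primal-dual risk for $L_k$. By Theorem 2,
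$$(\nabla_wL_k,-\nabla_vL_k)(u_t)=h_t-G\xi_t-Gb_t.$$
Convexity and concavity then give
$$\triangle_k\le\max_u\frac1N\sum_t\langle h_t-G\xi_t-Gb_t,\,u_t-u\rangle,$$
where the sum runs over the phase. We bound the three contributions separately.

- By (2), the terms $h_t$ contribute at most $DM/\sqrt N$ in expectation.
- For every feasible $u$, we have $\sum_t\langle\xi_t,u-u_t\rangle\le D\|\sum_t\xi_t\|+\sum_t\langle\xi_t,u^\circ-u_t\rangle$. The last sum has mean zero, so the noise contributes at most $GD\sigma_0\sqrt{p/N}$ in expectation.
- The terms $b_t$ contribute at most $\frac{GD}N\sum_t\|b_t\|$.

Now $M/\sqrt N\le G/\sqrt n+G\sigma_0\sqrt{p/N}$, and $\sigma_0\sqrt{p/N}=\tilde O(\nu\sqrt K)$. Averaging over the phases and using the bound on $\|b\|_{\rm rms}$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\triangle_k=\tilde O\big(GD(n^{-1/2}+\nu\sqrt K)\big).\tag{11}$$
Taking $\lambda=0$ and $K=1$ proves part (d).

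For part (b), the function $\Psi_k(w)=R(w)+\lambda\|w-c_k\|^2$ is $\lambda$-strongly convex, with minimizer $c_k^+$. Hence
$$R(c_{k+1})\le\Psi_k(c_{k+1})\le\Psi_k(c_k^+)+\triangle_k\le R(c_k)-\frac{\|\nabla R_\lambda(c_k)\|^2}{8\lambda}+\triangle_k.$$
Let $\hat w$ be uniform on $c_0,\dots,c_{K-1}$. Sum over $k$, and use $R(c_0)-\min R\le GD$ together with (11):
$$\mathbb E\|\nabla R_\lambda(\hat w)\|^2=\tilde O\Big(\lambda GD\Big(\frac1K+\frac1{\sqrt n}+\nu\sqrt K\Big)\Big).$$
Part (b) follows on choosing $K=\lceil\nu^{-2/3}\rceil$ and applying Jensen's inequality.

**Part (c).** We follow the Moreau envelope argument of Davis and Drusvyatskiy (2019). Here $R=L$. For $T=n^2$ steps, submit $\nabla_w\ell(w_t;\cdot)/G$ and set
$$w_{t+1}={\rm Proj}_{\mathcal W}(w_t-\eta Ga_t),$$
where $\eta=\sqrt{GD/(\lambda T)}/M$ and $M=G(3+\sigma_0\sqrt p)$. Return a uniformly random query point.

Put $y_t=\nabla R_\lambda(w_t)=2\lambda(w_t-w_t^+)$. Using $w_t^+$ as a candidate in the definition of $R_\lambda(w_{t+1})$,
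$$R_\lambda(w_{t+1})\le R_\lambda(w_t)-\eta\langle Ga_t,y_t\rangle+\lambda\eta^2\|Ga_t\|^2.$$
The function $L+\lambda\|\cdot-w_t\|^2$ is $\lambda$-strongly convex. It has minimizer $w_t^+$, and its gradient at $w_t$ is $\nabla L(w_t)$. Therefore $\langle\nabla L(w_t),y_t\rangle\ge\frac12\|y_t\|^2$.

In addition, $\mathbb E\langle\xi_t,y_t\rangle=0$, $\mathbb E\|Ga_t\|^2\le M^2$, and
$$G|\langle b_t,y_t\rangle|\le G^2\|b_t\|^2+\tfrac14\|y_t\|^2.$$
Sum over $t$ and use $R_\lambda(w_1)-\min R_\lambda\le GD$:
$$\|y\|_{\rm rms}^2\le\frac{4GD}{\eta T}+4\lambda\eta M^2+4G^2\|b\|^2_{\rm rms}=8M\sqrt{\frac{\lambda GD}T}+4G^2\|b\|_{\rm rms}^2.$$
Since $1/\sqrt T=1/n\le\nu$, we have $M/\sqrt T=\tilde O(G\nu)$. Theorem 2 and Jensen's inequality complete the proof. ∎

### A.6. Proof of the Lower Bound in Remark 4

Let $\mathcal W=\mathcal V=[-1,1]$, $\lambda=1$, $\theta=1/(4\sqrt n)$ and $a=\sqrt\theta$. Take
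$$\ell(w,v;z)=v(aw+z),$$
where $z\in\{\pm1\}$ has mean either $\theta$ or $-\theta$. Assumptions 1 and 3 hold with constant $G$ and $D$.

Under the two distributions, $R(w)=a|w\pm a|$, and so
$$|\nabla R_1(w)|=\min\{a,\,2|w\pm a|\}.$$
For every $w$, these two values sum to at least $a$.

The Kullback-Leibler divergence between the two laws of $S$ is at most $3n\theta^2$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two expected errors of any algorithm therefore sum to at least $a/2$, and one of them is at least $a/4=n^{-1/4}/8$. ∎
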